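\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Ls}{L^\star}
\newcommand{\Lb}{L^\circ}
\newcommand{\Lh}{\widehat L^\star}
\newcommand{\LOO}{\mathrm{LOO}}
\newcommand{\dN}{d_{\mathrm N}}
\newcommand{\dG}{d_{\mathrm G}}
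\newcommand{\dDS}{d_{\mathrm{DS}}}
\newcommand{\sd}{\mathsf d}
\newcommand{\pp}{\mathsf p}
\newcommand{\vv}{\mathsf v}
\newcommand{\sH}{\mathsf H}
\newcommand{\sK}{\mathsf K}
\newcommand{\br}[1]{[\![#1]\!]}

\title{Optimistic Rates for Every Bounded Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic rates for classification consist of a fluctuation term, which shrinks with the oracle risk, and a remainder of realizable order. We prove a decomposition of this kind for every bounded loss and identify its fluctuation term. Let $\varphi_n(L)$ measure how far the best training error in a class can fall below the Bayes risk, on iid data of oracle risk $L$. Even a learner that is told the distribution trails the best training error by this amount. For an arbitrary loss, class and set of allowed outputs, we construct a learner whose leave-one-out loss on \emph{every} sequence is at most
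\[
 \Lh+C\bigl(\varphi_n(\Lh)+r_n\bigr).
\]
Here $\Lh$ is the best training error, $C$ is universal, and $r_n$ is an entropy integral with no square root; for example, $r_n=O(d/n)$ for $d$ Lipschitz parameters. Thus $\varphi_n$ is the optimal optimistic leave-one-out rate, up to a constant factor and $r_n$. The upper bound also holds in the PAC model with high probability. The proof turns a convex upper bound on the Bayes risk into a predictor, and builds that bound from a Sudakov--Fernique inequality for bounded sums. Finally, we show that $r_n$ cannot in general be replaced by the optimal realizable rate, although for multiclass classification it can, up to logarithms.
\end{abstract}

\section{Introduction}

An optimistic rate is an excess-risk bound that improves as the risk $\Ls$ of the best hypothesis decreases \cite{SST10}. For the zero--one loss these rates are now well understood. Mathiasen, Qian and Zhivotovskiy \cite{MQZ26} attained $\sqrt{\Ls d/n}+d/n$ for binary classes of VC dimension $d$. Building on \cite{CEH26,Pab26}, Li, Han, Jiang and Gao \cite{LHJG26} obtained the multiclass rate
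\begin{equation}\label{eq:source}
 \widetilde\Theta\Bigl(\sqrt{\Ls\dN/n}+\dDS/n\Bigr),
\end{equation}
where $\dN\le\dDS$ are the Natarajan and Daniely--Shalev-Shwartz dimensions. The two terms of \eqref{eq:source} are charged to different dimensions, and the larger one stays outside the square root.

This suggests two questions that make sense for any loss. What quantity is the fluctuation term? Is the rest of the complexity of a class always confined to a remainder?

\paragraph{Why the known arguments stop.}
Union bounds, and the relative compression theorem of \cite{LHJG26}, put the whole description length under the square root. The sharper arguments use the form of the loss. The binary proof flips labels. The multiclass proof first learns a short menu of labels, which works because a prediction is correct for only one label. Fast rates for aggregation use curvature or mixability \cite{vEG15,LRS15,RST17}. A general loss has none of these features.

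\paragraph{The result.}
Suppose a learner is told the distribution $Q$. It can achieve the Bayes risk $\Lb_Q$ and no less. On a sample $S$ of size $m$, the best hypothesis has training error $\Lh_S$, so the informed learner trails it on average by
\begin{equation}\label{eq:gap}
 \Delta_m(Q)=\Lb_Q-\E_{S\sim Q^m}\Lh_S .
\end{equation}
This quantity involves no learning. Let $\varphi_n(L)$ be its envelope over distributions of oracle risk $L$ (Definition~\ref{def:phi}). Theorem~\ref{thm:main} gives a learner that is told nothing and whose leave-one-out loss, on every sequence $s$ of length $n$, is at most
\[
 \Lh_s+C\varphi_n(\Lh_s)+Cr_n,\qquad
 r_n=\inf_{J\ge1}\Bigl\{2^{-J}+\frac1n\sum_{j=1}^J2^{-j}\log\bigl(2N_n(2^{-j})\bigr)\Bigr\}.
\]
Here $N_n$ is the uniform $\ell_\infty$ covering number of the losses of the class. Theorem~\ref{thm:lower} shows that no learner improves on $\varphi_n$.

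So the fluctuation term is the price of competing with hindsight when the distribution is known. Not knowing the distribution, and facing an arbitrary sequence in place of an iid one, together cost a constant factor and $r_n$. To prove an optimistic rate it now suffices to bound a training error from below. Table~\ref{tab} shows two examples.

\begin{table}[t]
\centering
\caption{Upper bounds at oracle risk $L$, without constants or confidence terms. $\dG$ is the Graph dimension. The last two rows are instances of the third.}\label{tab}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Setting&Fluctuation&Remainder&Source\\
\midrule
Binary&$\sqrt{Ld/n}$&$d/n$&\cite{MQZ26}\\
Multiclass&$\sqrt{L\dN\log^3n/n}$&$\widetilde O(\dDS/n)$&\cite{LHJG26}\\
\midrule
\textbf{Any bounded loss}&$\varphi_n(L)$&$r_n$&Theorem~\ref{thm:main}\\
Multiclass&$\sqrt{L\dN\log n/n}$&$\dG\log n/n$&Proposition~\ref{prop:01}\\
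Absolute loss, entropy $\eps^{-p}$, $1<p<2$&$L^{1-p/2}/\sqrt n$&$n^{-1/p}$&Proposition~\ref{prop:abs}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{What is special about classification.}
In \eqref{eq:source} the remainder is the optimal realizable rate, which can be much smaller than $r_n$. One might hope for the same remainder in general. Theorem~\ref{thm:tag} rules this out. It gives a $\{0,1\}$-valued loss for which $\varphi_n$ and the realizable rate are both $\widetilde O(n^{-1/2})$, while every learner has excess risk $\Omega(n^{-1/4})$.

\paragraph{What is borrowed.}
The reduction of leave-one-out loss to a random split follows \cite{MQZ26}, and the passage to high probability is the suffix averaging of \cite{ACSZ23,MQZ26}. Smoothing a minimum by noise goes back to Hannan \cite{Han57}. Our last step is a robust Bayes decision in the sense of \cite{GD04}. The comparison inequality combines the soft-maximum interpolation of \cite{Cha05,CCK13} with nested exponential weights \cite{CL99} and a self-concordance estimate of the type used in \cite{Bac10}. The counterexample uses the pseudo-cubes of \cite{BCD22} through the fiber argument of \cite{LHJG26}.

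\paragraph{Further related work.}
The quantity \eqref{eq:gap} is the iid lower bound on online regret studied in \cite{AABR09}. Against online adversaries it can be far from tight, as thresholds show. The closest precedents for our characterization concern binary labels, where the largest value of \eqref{eq:gap} is essentially a Rademacher complexity. They include Cover's theorem on sequence prediction \cite{Cov65}, the equivalence of learning and refutation \cite{KL18}, the transductive characterization of Dughmi, Kalayci and York \cite{DKY25}, and its localization in \cite{MQZ26}. For multiclass problems, Asilis et al.\ \cite{ADD24} express the exact leave-one-out value as a maximum over all sets of labelings. Our theorem says that product measures suffice up to a constant and $r_n$, for any loss. Two-term bounds also hold for list learning \cite{Pab26} and for empirical risk minimization in stochastic convex optimization \cite{CLY24}. Comparisons between Bernoulli or subgaussian processes and Gaussian ones are developed in \cite{Tal21,vH25}.

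\paragraph{Scope.}
The learner is information-theoretic, and its output is a randomized predictor. The general lower bound concerns guarantees relative to the best training error. Relative to the population optimum we prove the upper bound in general, and claim optimality only in the examples. For multiclass classification our remainder involves $\dG$, so the theorem does not contain \eqref{eq:source}.

\paragraph{Organization.}
Section~\ref{sec:setting} gives the definitions and the plan of the proof. Section~\ref{sec:upper} presents the learner and the upper bound, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:ex} the examples. The appendices contain the remaining proofs.

\section{Setting and proof architecture}\label{sec:setting}

\paragraph{Notation.}
Logarithms are natural, and $C$ denotes universal constants that may change between occurrences. The letter $Q$ always denotes a finitely supported distribution, and $Qg$ is the mean of $g$ under $Q$. For a vector $v$, $\min v$ is its smallest coordinate.

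\subsection{Setting and the two parameters}

A learning problem consists of a set $\cZ$ of examples, a compact Hausdorff space $\cA$ of actions, a loss $\ell:\cA\times\cZ\to[0,1]$ continuous in the action, and a nonempty class $\cH\subseteq\cA$. Improper classification has $\cA=[K]^\cX$ and improper regression has $\cA=[0,1]^\cX$, both with the product topology. Proper learning has $\cA=\cH$. A \emph{mixed action} is a Radon probability measure on $\cA$, and its loss is the mean loss.

Write $\ell_a=\ell(a,\cdot)$ and $L_Q(a)=Q\ell_a$. The Bayes risk, the oracle risk, and the best training error on $s=(z_1,\dots,z_n)$ are
\[
 \Lb_Q=\min_{a\in\cA}L_Q(a),\qquad \Ls_Q=\inf_{h\in\cH}L_Q(h),\qquad
 \Lh_s=\inf_{h\in\cH}\frac1n\sum_{i=1}^n\ell_h(z_i).
\]
A rule $R$ maps sequences of $n-1$ examples to mixed actions. With $s^{-i}$ denoting $s$ without its $i$th entry,
\[
 \LOO(R,s)=\frac1n\sum_{i=1}^n\ell\bigl(R(s^{-i}),z_i\bigr).
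\]

\begin{definition}[Fluctuation profile]\label{def:phi}
$\varphi_n$ is the smallest concave nondecreasing function $[0,\infty)\to[0,\infty)$ such that
\[
 m\,\Delta_m(Q)\le n\,\varphi_n(\Ls_Q)\qquad\text{for all }Q\text{ and all }1\le m\le n.
\]
\end{definition}

The identity function is admissible, because $\Delta_m(Q)\le\Lb_Q\le\Ls_Q$, and an infimum of admissible functions is admissible. Hence $\varphi_n$ exists and $\varphi_n(x)\le x$. By concavity it is $1$-Lipschitz, and $\varphi_n(cx)\le c\varphi_n(x)$ for $c\ge1$.

\begin{definition}[Remainder]
$N_n(\eps)$ is the least $N$ such that, for any $z_1,\dots,z_n$, the class $\cH$ can be partitioned into at most $N$ parts with $\max_i|\ell_h(z_i)-\ell_{h'}(z_i)|\le\eps$ within each part. Put
\[
 r_n=\inf_{J\ge1}\Bigl\{2^{-J}+\frac1n\sum_{j=1}^J2^{-j}\log\bigl(2N_n(2^{-j})\bigr)\Bigr\}.
\]
\end{definition}

Both $n\varphi_n$ and $nr_n$ are nondecreasing in $n$, and $r_n\ge1/(3n)$. The remainder does not depend on $\cA$. Summing the series gives the following bounds.
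\begin{itemize}
\item For finite $\cH$, $r_n\le\log(2|\cH|)/n$.
\item If $N_n(\eps)\le(C/\eps)^d$, as for a loss that is Lipschitz in $d$ parameters, then $r_n\le Cd/n$.
\item If the losses are $\{0,1\}$-valued with VC dimension $1\le d\le n$, then $r_n\le Cd\log(en/d)/n$.
\item If $\log N_n(\eps)=O(\eps^{-p})$, then $r_n=O(1/n)$ for $p<1$ and $r_n=O(n^{-1/p})$ for $p>1$.
\end{itemize}

\subsection{A convex bound on the Bayes risk is a predictor}

\begin{lemma}\label{lem:minimax}
Let $\Xi$ be a convex real-valued function of $Q$. Some mixed action minimizes $\sup_Q\{L_Q(a)-\Xi(Q)\}$, and the minimum equals $\sup_Q\{\Lb_Q-\Xi(Q)\}$.
\end{lemma}

\begin{proof}
The mixed actions form a weakly compact convex set. The function $L_Q(a)-\Xi(Q)$ is affine and continuous in $a$, and concave in $Q$. Under these conditions Fan's minimax theorem \cite{Fan53} allows the minimum and the supremum to be exchanged.
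\end{proof}

The task is therefore to build from the sample a convex function that lies above the Bayes risk at \emph{every} $Q$ and is close to $\Lh_s$ at the distribution of the held-out examples.

Here is the outline. Let $v_Q$ be the vector of risks of the hypotheses. Definition~\ref{def:phi} bounds $\Lb_Q$ by $\E\min(v_Q+\text{sampling noise})$, up to the profile. We replace the sampling noise by an artificial noise $W$ that does not depend on $Q$. The bound is then concave in $v_Q$, so any tangent plane is an affine upper bound.

We take the tangent plane at the empirical risk vector. At the held-out risk vector it overshoots, by at most the effect of one more copy of the noise. To cancel the overshoot we use a geometrically distributed number of independent copies of $W$:
\begin{equation}\label{eq:F}
 F(v)=\sum_{q\ge0}2^{-q-1}\,\E\min(v+W_1+\dots+W_q).
\end{equation}
Shifting the index of summation gives
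\begin{equation}\label{eq:resolvent}
 2F(v)-\E F(v+W)=\min v .
\end{equation}
This identity gives coefficient one on the comparator. It also means that we never have to bound the effect of the noise on the minimum, a step that would put the entropy under a square root.

\subsection{Trees}

A \emph{tree} on a finite set $T$ is a sequence of nested partitions $\cP_0=\{T\},\cP_1,\dots,\cP_J$, the last into singletons. Suppose each cell of $\cP_{j-1}$ has at most $N_j$ children. Write $t\sim_jt'$ if $t$ and $t'$ share a cell of $\cP_j$. For $u\in\R^T$, and for a function $G$ on $T\times T$ that vanishes on the diagonal, put
\[
 \gamma=\sum_{j=1}^J2^{-j}\log(2N_j),\qquad
 \|u\|=\max_{1\le j\le J}2^j\max_{t\sim_{j-1}t'}|u(t)-u(t')|,\qquad
 \br{G}=\sum_{j=1}^J2^j\max_{t\sim_{j-1}t'}G(t,t').
\]
Then $\|\cdot\|$ is a seminorm, and $\br{\cdot}$ is nonnegative, monotone, convex and positively homogeneous. For a centered random vector $U\in\R^T$, let $\sd_U(t,t')=\E(U(t)-U(t'))^2$.

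\section{The upper bound and its modules}\label{sec:upper}

\begin{theorem}[Optimistic rate for every bounded loss]\label{thm:main}
There is a universal constant $C$ with the following property. For every learning problem and every $n\ge1$ there is a rule $R_n$, symmetric in its input, such that every $s\in\cZ^n$ satisfies
\[
 \LOO(R_n,s)\le\Lh_s+C\bigl(\varphi_n(\Lh_s)+r_n\bigr).
\]
\end{theorem}

For the PAC statement we make the customary assumption that the losses of the hypotheses and of the rules $R_t$ are measurable. This is automatic when $\cZ$ is countable.

\begin{corollary}[PAC bound]\label{cor:pac}
Let $Z_1,\dots,Z_n$ be iid from any distribution $\cD$, with oracle risk $\Ls$. Let $\bar a$ be the average of the mixed actions $R_t(Z_1,\dots,Z_{t-1})$ over $n/2<t\le n$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
 L_\cD(\bar a)\le\Ls+C\Bigl(\varphi_n(\Ls)+r_n+\sqrt{\frac{\Ls\log(3/\delta)}n}+\frac{\log(3/\delta)}n\Bigr).
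\]
The learner uses none of $\varphi_n$, $\Ls$ and $\delta$.
\end{corollary}

\subsection{The learner}

For $n<6$ any fixed action satisfies the theorem, so let $n\ge6$ and $k=\lfloor n/6\rfloor$. Put $N_j=N_n(2^{-j})$ and fix $J$ with $2^{-J}+\gamma/n\le2r_n$. The learner draws $4k$ of its $n-1$ examples uniformly without replacement and places them in an array $(z_{ic})$ with $k$ rows and four columns.

\paragraph{Column 1: cover.}
For each $j\le J$, partition $\cH$ into at most $N_j$ parts whose losses differ by at most $2^{-j}$ on column~1. Let $\cP_j$ be the common refinement of the first $j$ of these partitions, with $\cP_0=\{\cH\}$. Fix a member of each cell, and let $\pi_jh$ be the one for the level-$j$ cell of $h$. The partitions induce a tree on $T=\pi_J\cH$.

For $t\in T$ define a surrogate loss by clipping. Start from $f^0_t=\ell_{\pi_0t}$. Let $f^j_t(z)$ be the point nearest to $\ell_{\pi_jt}(z)$ within distance $27\cdot2^{-j}$ of $f^{j-1}_t(z)$. Put $f_t=f_t^J$ and $f(z)=(f_t(z))_{t\in T}\in[0,1]^T$. The function $f_t^{j-1}$ depends only on the level-$(j-1)$ cell of $t$, and $|f_t-f^{j-1}_t|\le54\cdot2^{-j}$. Hence
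\begin{equation}\label{eq:reg}
 \|f(z)\|\le108\qquad\text{for every }z\in\cZ .
\end{equation}
The first penalty measures how badly the cover fits $Q$:
\[
 \omega(Q)=\sum_{j=1}^J2^{-j}\sup_{h\in\cH}Q\bigl\{|\ell_h-\ell_{\pi_jh}|>5\cdot2^{-j}\bigr\}.
\]

\paragraph{Columns 2 and 3: noise.}
Let $Y_i=f(z_{i2})-f(z_{i3})$ and $W=\frac{20}k\sum_i\sigma_iY_i$, with independent uniform signs $\sigma_i$. Define $F$ by \eqref{eq:F}. It is finite and concave on $\R^T$. Put
\[
 \pp(t,t')=\frac1k\sum_{i=1}^k\bigl(Y_i(t)-Y_i(t')\bigr)^2,\qquad
 \vv_Q(t,t')=\operatorname{Var}_Q(f_t-f_{t'}),\qquad
 \nu(Q)=\br{\pp-384\,\vv_Q}.
\]
The second penalty $\nu$ charges $Q$ for having much less variance than the data. It is convex, because variance is concave in $Q$.

\paragraph{Column 4: fit.}
Let $\hat v=\frac1k\sum_if(z_{i4})$. Choose an affine function $\Lambda\ge F$ with $\Lambda(\hat v)=F(\hat v)$. Choose $\tilde h\in\cH$ minimizing the average loss on column~4 up to $1/n$, and let $x_0$ be $40$ times its average loss there. With the constant $C_0$ of Lemma~\ref{lem:valid}, define the convex function
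\[
 \Xi(Q)=\Lambda(Qf)+C_0\Bigl(\omega(Q)+\nu(Q)+\bigl(L_Q(\tilde h)-x_0\bigr)_+\Bigr).
\]
Let $\hat a$ be the minimizer given by Lemma~\ref{lem:minimax}. All these choices are fixed functions of the array. The rule $R_n$ returns the average of $\hat a$ over the random array, so it is symmetric.

\subsection{The module that compares noises}

For Gaussian vectors, increasing all the increment variances lowers the expected minimum. The next theorem gives a version for bounded sums. The entropy appears in it without a square root.

\begin{theorem}[Comparison of bounded sums]\label{thm:comp}
Fix a tree on $T$ and $B>0$. Let each of $U$ and $W$ be a finite sum of independent, centered, finitely supported random vectors of seminorm at most $B$. Then for every $v\in\R^T$,
\[
 \E\min(v+W)\le\E\min(v+U)+180B\gamma+B^{-1}\br{2\sd_U-\sd_W}.
\]
\end{theorem}

\paragraph{How the proof works.}
We smooth the maximum by nested soft maxima, with inverse temperature proportional to $2^j/B$ at level $j$. This costs $180B\gamma$. At these temperatures one summand changes the expected Hessian by only a small fraction of itself. The usual interpolation then has a multiplicative error, which the factor $2$ absorbs. The proof is in Appendix~\ref{app:comp}.

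\subsection{Assembling the bound}

The first use of Theorem~\ref{thm:comp} shows that $F$ bounds the Bayes risk.

\begin{lemma}[Validity]\label{lem:valid}
There is a universal $C_0$ such that, for every array and every $Q$,
\[
 \Lb_Q\le F(Qf)+C_0\bigl(\varphi_n(\Ls_Q)+r_n+\omega(Q)+\nu(Q)\bigr).
\]
\end{lemma}

Now fix $s\in\cZ^n$. Fill an array with $k$ rows and \emph{six} columns by drawing from $s$ uniformly without replacement, and run the construction on the first four columns. Let $P$ be the empirical distribution of columns 5 and 6, and let $\bar P$ be that of columns 4, 5 and 6. Define $Y_i'$ and $\pp'$ from columns 5 and 6 as $Y_i$ and $\pp$ were defined from columns 2 and 3.

\begin{lemma}[Penalties]\label{lem:pen}
Each of the following has expectation at most $Cr_n$:
\[
 \omega(P),\quad\omega(\bar P),\quad\br{\pp-96\pp'},\quad\br{\pp'-96\pp},\quad\nu(P),\quad\bigl(L_P(\tilde h)-x_0\bigr)_+ .
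\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:upper}. The second use of Theorem~\ref{thm:comp} evaluates the tangent plane.

\begin{lemma}[Coefficient one]\label{lem:value}
$\E\Lambda(Pf)\le\Lh_s+Cr_n$.
\end{lemma}

\begin{proof}
Let $\cF$ record the first three columns and, for each row, the unordered triple of indices in the last three. Put $\bar v=\bar Pf$ and $\xi=\hat v-\bar v$. Given $\cF$, the function $F$ and the vector $\bar v$ are fixed, and $\xi$ is a sum of $k$ independent centered vectors of seminorm at most $216/k$.

We have $Pf=\bar v-\xi/2$, whose reflection through $\hat v$ is $\bar v+\frac52\xi$. Therefore
\[
 \Lambda(Pf)=2\Lambda(\hat v)-\Lambda\bigl(\bar v+\tfrac52\xi\bigr)\le2F(\bar v+\xi)-F\bigl(\bar v+\tfrac52\xi\bigr).
\]
By concavity, $\E[F(\bar v+\xi)\mid\cF]\le F(\bar v)$.

The variance of three equally likely numbers is one third of their average squared pairwise difference. So, given $\cF$, we have $\sd_\xi=\E[\pp'\mid\cF]/(3k)$ and $\sd_W=400\pp/k$. For $U=\frac52\xi$ this gives
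\[
 2\sd_U-\sd_W=\frac{25}{6k}\,\E[\pp'-96\pp\mid\cF].
\]
The function $F$ is an average of translates of the minimum, and Theorem~\ref{thm:comp} holds for every $v$. Applying it with $B=4320/k$, and using convexity of $\br{\cdot}$, we obtain
\[
 \E_WF(\bar v+W)\le\E\bigl[F(\bar v+\tfrac52\xi)\mid\cF\bigr]+C\gamma/k+\E\bigl[\br{\pp'-96\pp}\mid\cF\bigr].
\]
Together with \eqref{eq:resolvent} and Lemma~\ref{lem:pen}, these bounds give $\E\Lambda(Pf)\le\E\min\bar v+Cr_n$.

Finally, fix $h\in\cH$. By the clipping estimate \eqref{eq:clip} of Appendix~\ref{app:pen},
\[
 \min\bar v\le\bar Pf_{\pi_Jh}\le\bar P\ell_h+72\bigl(2^{-J}+\omega(\bar P)\bigr).
\]
The expectation of $\bar P\ell_h$ is the average loss of $h$ on $s$. Apply Lemma~\ref{lem:pen} and take the infimum over $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The index at any fixed position of columns 5 and 6 is uniform. Given that index, the first four columns are drawn uniformly from the other $n-1$ examples. Hence $\LOO(R_n,s)=\E L_P(\hat a)$.

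Since $\varphi_n$ is nondecreasing and $1$-Lipschitz, $\varphi_n(\Ls_Q)\le\varphi_n(x_0)+(L_Q(\tilde h)-x_0)_+$. Lemma~\ref{lem:valid} and $F\le\Lambda$ therefore give $\Lb_Q\le\Xi(Q)+C_0(\varphi_n(x_0)+r_n)$ for every $Q$. By Lemma~\ref{lem:minimax}, the same bound holds for $L_Q(\hat a)$, simultaneously for all $Q$. Take $Q=P$ and use Lemmas~\ref{lem:pen} and~\ref{lem:value}:
\[
 \E L_P(\hat a)\le\Lh_s+C_0\,\E\varphi_n(x_0)+Cr_n .
\]
As $\E x_0\le40(\Lh_s+1/n)$, concavity gives $\E\varphi_n(x_0)\le40\varphi_n(\Lh_s)+40/n$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

Call a concave nondecreasing $\psi:[0,\infty)\to[0,\infty)$ \emph{attainable at horizon $n$} if for each $m\le n$ some rule $R$ satisfies
\[
 m\bigl(\LOO(R,s)-\Lh_s\bigr)\le n\,\psi(\Lh_s)\qquad\text{for all }s\in\cZ^m .
\]
In words, the bound on the total excess loss must also hold for shorter sequences. Bounds such as $\sqrt{Ld/n}+d/n$, valid for all $n$, have this property.

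\begin{theorem}[Characterization]\label{thm:lower}
In every learning problem, $C(\varphi_n+r_n)$ is attainable at horizon $n$, and every attainable $\psi$ satisfies $\psi\ge\varphi_n$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main}, since $m\varphi_m\le n\varphi_n$ and $mr_m\le nr_n$. For the second, let $S\sim Q^m$. Each example is independent of the others, so $\E\,\LOO(R,S)\ge\Lb_Q$. Hence
\[
 m\Delta_m(Q)\le n\,\E\psi(\Lh_S)\le n\,\psi(\E\Lh_S)\le n\,\psi(\Ls_Q),
\]
and $\psi$ is admissible in Definition~\ref{def:phi}.
\end{proof}

The lower bound used only iid sequences, and it would hold for a rule that knows $Q$. The upper bound holds on every sequence. Up to constants and $r_n$, these two models therefore have the same optimistic rates.

Some remainder is necessary, because $\varphi_n(0)=0$. For all binary functions on $d$ points, $r_n=O(d/n)$ is the order of the realizable rate. The next theorem shows that the realizable rate is not a valid remainder in general.

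\begin{theorem}[The realizable rate is not a remainder]\label{thm:tag}
For all $1\le d\le n$ there is a finite learning problem with a $\{0,1\}$-valued loss such that:
\begin{enumerate}
\item[(i)] $\varphi_n(L)\le16\sqrt{L\log(en)/n}$;
\item[(ii)] some rule makes at most $d$ leave-one-out mistakes on every sequence $s$ with $\Lh_s=0$;
\item[(iii)] every learner using at most $n$ iid examples has expected risk at least $\Ls+\frac1{32}\sqrt{d/n}$ under some distribution.
\end{enumerate}
\end{theorem}

The choice $d=\lceil\sqrt n\,\rceil$ gives the separation stated in the introduction. In the construction, each label consists of a sign and a tag. The comparators predict both, and the learner may predict either one. A learner that knows the distribution does well by predicting the tag. A learner with realizable data does well by predicting the sign. With an unknown noisy distribution, neither choice is good. The proof is in Appendix~\ref{app:tag}.

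\section{Two fluctuation profiles}\label{sec:ex}

The upper bounds below are obtained from inequalities about training errors. No further algorithm is needed. The proofs are in Appendix~\ref{app:ex}.

\begin{proposition}[Zero--one loss]\label{prop:01}
Let $\cA=[K]^\cX$ with the zero--one loss, and let $\cH$ have Natarajan dimension at most $d$, where $d\ge1$. Then $\varphi_n(L)\le16\sqrt{Ld\log(en)/n}$.
\end{proposition}

Neither $K$ nor $\dDS$ appears here. The Graph dimension $\dG$ is the VC dimension of the losses. So if the best hypothesis makes $\rho$ mistakes on a sequence and $\dN\ge1$, the expected number of leave-one-out mistakes of $R_n$ is at most
\[
 \rho+C\sqrt{\rho\,\dN\log(en)}+C\dG\log(en).
\]
The authors of \cite{LHJG26} observe that lifting the binary orientation to $K$ labels brings in the Graph dimension. The display shows that this dimension need only affect the additive term.

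\begin{proposition}[Absolute loss]\label{prop:abs}
Let $\cA=[0,1]^\cX$ and $\ell(a,(x,y))=|a(x)-y|$ for $y\in[0,1]$. Let $1<p<2$. Suppose that for all $\eps\le1$ and any $n$ inputs, $\cH$ splits into at most $\exp(A\eps^{-p})$ parts of $\ell_\infty$ diameter at most $\eps$ on those inputs. Then
\[
 \varphi_n(L)+r_n\le C_{p,A}\bigl(L^{1-p/2}n^{-1/2}+n^{-1/p}\bigr).
\]
For the $(1/p)$-H\"older functions $[0,1]\to[0,1]$ and every $L\in[0,1]$, this is the order of the minimax expected excess risk over distributions with $\Ls\le L$.
\end{proposition}

Thus an optimal optimistic rate need not scale as $\sqrt{\Ls}$.

\section{Discussion}

\paragraph{The two terms have different sources.}
The fluctuation term arises because a comparator chosen in hindsight can fit noise, and no information about the distribution removes it. The remainder is the cost of learning a cover of the class and its increment variances to within a constant factor. Constant-factor estimates need no square root.

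\paragraph{Hard distributions are nearly well specified.}
We can write $\Delta_m(Q)=(\Ls_Q-\E\Lh_S)-(\Ls_Q-\Lb_Q)$. A distribution therefore contributes to $\varphi_n$ only if its approximation error is smaller than the bias of the training error. The lower-bound distributions of \cite{LHJG26} have a Bayes rule in the class. Theorem~\ref{thm:lower} shows that, for leave-one-out rates, an approximate form of this holds for every loss.

\paragraph{Limitations.}
The constants are large, the loss must be bounded, and the minimax step is not efficient. We have not derandomized the output for losses that are not convex.

\paragraph{Open questions.}
\begin{enumerate}
\item For which losses can $r_n$ be replaced by the realizable rate? The zero--one loss qualifies up to logarithms \cite{LHJG26}, and the loss of Theorem~\ref{thm:tag} does not.
\item For which problems is $\varphi_n$ also a lower bound on the excess over the population optimum?
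\end{enumerate}

\appendix

\section{Proofs for the upper bound}\label{app:upper}

\subsection{Proof of the comparison theorem}\label{app:comp}

After a change of signs, we must show that
\[
 \E\max(v+U)\le\E\max(v+W)+180B\gamma+B^{-1}\br{2\sd_U-\sd_W}.
\]

\emph{A smooth maximum.}
Put $\beta=1/(180B)$ and $\beta_j=2^j\beta$ for $j\ge1$. At the last level let $\Psi_{\{t\}}(y)=y(t)$. For a cell $E\in\cP_{j-1}$ let
\[
 \Psi_E(y)=\beta_j^{-1}\log\sum_{E'\text{ child of }E}\exp\bigl(\beta_j\Psi_{E'}(y)\bigr).
\]
The function $\Psi$ at the root satisfies $\max y\le\Psi(y)\le\max y+\gamma/\beta$. Let $\sH_y$ be its Hessian at $y$, as a quadratic form, and let $\sK_y$ be its third derivative, as a symmetric trilinear form.

\emph{Derivatives.}
Fix $y$ and $u$, and let $\psi_E',\psi_E'',\psi_E'''$ be the derivatives of $\Psi_E$ at $y$ in direction $u$. Descend the tree at random, moving from $E\in\cP_{j-1}$ to its child $E'$ with probability $\exp(\beta_j(\Psi_{E'}(y)-\Psi_E(y)))$. Let $E_0,\dots,E_J=\{t\}$ be the cells visited. Write $\mathbf E$ for expectation over this descent and $\mathbf E_j$ for expectation given $E_j$. Put $D_j=\psi'_{E_j}-\psi'_{E_{j-1}}$. Differentiating the recursion gives
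\begin{align*}
 \psi'_{E_{j-1}}&=\mathbf E_{j-1}\psi'_{E_j},\qquad
 \psi''_{E_{j-1}}=\mathbf E_{j-1}\bigl[\psi''_{E_j}+\beta_jD_j^2\bigr],\\
 \psi'''_{E_{j-1}}&=\mathbf E_{j-1}\bigl[\psi'''_{E_j}+3\beta_jD_j\psi''_{E_j}+\beta_j^2D_j^3\bigr].
\end{align*}
Thus $\psi'_{E_j}=\mathbf E_ju(t)$, the $D_j$ are martingale differences, and
\[
 \sH_y(u)=\mathbf E\sum_j\beta_jD_j^2,\qquad
 \sK_y(u,u,u)=\mathbf E\Bigl[\sum_j\beta_j^2D_j^3+3\sum_{j<l}\beta_j\beta_lD_jD_l^2\Bigr].
\]
Each $D_j$ is a difference of two averages of $u$ inside $E_{j-1}$, so $\beta_j|D_j|\le\beta\|u\|$. For $j<l$ it follows that
\[
 \beta_j\beta_l|D_j|D_l^2\le\beta\|u\|\,2^{-(l-j)/2}\bigl(\sqrt{\beta_j}|D_j|\bigr)\bigl(\sqrt{\beta_l}|D_l|\bigr).
\]
Apply Cauchy--Schwarz for each value of $l-j$. Since $1+3\sum_{i\ge1}2^{-i/2}<9$, we get $|\sK_y(u,u,u)|\le9\beta\|u\|\,\sH_y(u)$.

Write $\mathsf c(u)=\sK_y(u,u,u)$. Then $6\sK_y(u,w,w)=\mathsf c(u+w)+\mathsf c(u-w)-2\mathsf c(u)$. With the parallelogram law and $9\beta B=1/20$, this gives, for $\|u\|,\|w\|\le B$,
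\begin{equation}\label{eq:third}
 |\sK_y(u,u,u)|\le\tfrac1{20}\sH_y(u),\qquad
 |\sK_y(u,w,w)|\le\tfrac1{20}\bigl(\sH_y(u)+\sH_y(w)\bigr).
\end{equation}

Let $t_j$ be a conditionally independent copy of $t$ given $E_{j-1}$. Then $t_j\sim_{j-1}t$ and $\sum_{l\ge j}\mathbf ED_l^2=\frac12\mathbf E(u(t)-u(t_j))^2$. Summation by parts, with $\beta_0=0$, gives
\[
 \sH_y(u)=\frac12\sum_{j=1}^J(\beta_j-\beta_{j-1})\,\mathbf E\bigl(u(t)-u(t_j)\bigr)^2 .
\]
The law of $(t,t_j)$ does not depend on $u$. Therefore, for every fixed $y$,
\begin{equation}\label{eq:lap}
 2\,\E\sH_y(U)-\E\sH_y(W)\le\tfrac\beta2\br{2\sd_U-\sd_W}.
\end{equation}

\emph{One summand.}
Let $X$ be a summand of $U$ or $W$, let $X'$ be an independent copy, and let $Y$ be finitely supported and independent of both. For $c\in[0,1]$ put
\[
 g_1(c)=\E\sH_{Y+cX}(X),\qquad g_2(c)=\E\sH_{Y+cX}(X').
\]
Then $g_1(0)=g_2(0)$, and \eqref{eq:third} gives $|g_1'|,|g_2'|\le(g_1+g_2)/20$. By Gr\"onwall's inequality, $g_1+g_2\le2e^{1/10}g_1(0)\le3g_1(0)$. So both functions stay between $0.85\,g_1(0)$ and $1.15\,g_1(0)$. Since $X$ is centered, $\E\langle\nabla\Psi(Y+cX),X\rangle=\int_0^cg_1$. As $1.15/0.85<\sqrt2$,
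\begin{equation}\label{eq:stein}
 c\,g_2(c)/\sqrt2\le\E\langle\nabla\Psi(Y+cX),X\rangle\le\sqrt2\,c\,g_2(c).
\end{equation}

\emph{Interpolation.}
Take $U$ and $W$ independent, and let $U',W'$ be independent copies. Put $Y_\theta=v+U\cos\theta+W\sin\theta$. Differentiate $\E\Psi(Y_\theta)$ and apply \eqref{eq:stein} to each summand. The summands are independent and centered, so their expected quadratic forms add. Using \eqref{eq:lap} in the second step,
\[
 \frac{d}{d\theta}\E\Psi(Y_\theta)\ge-\frac{\sin\theta\cos\theta}{\sqrt2}\,\E\bigl[2\sH_{Y_\theta}(U')-\sH_{Y_\theta}(W')\bigr]\ge-\frac\beta2\br{2\sd_U-\sd_W}.
\]
Integrate over $[0,\pi/2]$ and replace $\Psi$ by the maximum, at a cost of $\gamma/\beta=180B\gamma$. \qed

\subsection{Sampling estimates and the penalties}\label{app:pen}

Call random pairs $(X_i,X_i')_{i\le m}$ \emph{swappable} if their joint law is unchanged by exchanging the two members of any one pair.

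\begin{lemma}\label{lem:swap}
Let $(X_i,X_i')_{i\le m}$ be swappable and finitely supported.
\begin{enumerate}
\item[(a)] For any family of $M$ indicator functions $\chi$, which may depend on the unordered pairs,
\[
 \E\max_\chi\sum_i\bigl(\chi(X_i)-2\chi(X_i')\bigr)\le3\log M.
\]
\item[(b)] Suppose the $X_i,X_i'$ are examples and $2m\le n$. Let $g,g'$ range over $\{\ell_h:h\in\cH\}\cup\{0\}$. For $\tau,\eps>0$, the nonnegative variable
\[
 \sup_{g,g'}\sum_i\Bigl(\ind\{|g-g'|(X_i)>\tau+4\eps\}-2\cdot\ind\{|g-g'|(X_i')>\tau\}\Bigr)
\]
has expectation at most $6\log(2N_n(\eps))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the unordered pairs. In (a) the terms are then independent, and each is $0$, or $-1$, or uniform on $\{1,-2\}$. Since $e^{1/3}+e^{-2/3}<2$, each sum $\Sigma$ satisfies $\E e^{\Sigma/3}\le1$. Jensen's inequality gives (a).

For (b), partition $\cH$ at scale $\eps$ on the $2m$ examples, and give the zero function its own part. Replacing $g,g'$ by representatives of their parts changes $|g-g'|$ by at most $2\eps$ on these examples. Apply (a) to the indicators that a pair of representatives differs by more than $\tau+2\eps$.
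\end{proof}

\paragraph{The clipping estimate.}
For every $h\in\cH$, pointwise on $\cZ$,
\begin{equation}\label{eq:clip}
 |\ell_h-f_{\pi_Jh}|\le72\Bigl(2^{-J}+\sum_{j=1}^J2^{-j}\,\ind\{|\ell_h-\ell_{\pi_jh}|>9\cdot2^{-j}\}\Bigr).
\end{equation}
To see this, fix $z$ and let $j$ be the first level whose indicator is one, with $j=J+1$ if there is none. For $1\le l<j$ we have $|\ell_{\pi_lh}-\ell_{\pi_{l-1}h}|\le27\cdot2^{-l}$ at $z$, so no clipping occurs before level $j$. Hence $f^{j-1}_{\pi_Jh}(z)=\ell_{\pi_{j-1}h}(z)$. This value is within $18\cdot2^{-j}$ of $\ell_h(z)$ and within $54\cdot2^{-j}$ of $f_{\pi_Jh}(z)$.

\begin{proof}[Proof of Lemma~\ref{lem:pen}]
Recall that $2^{-J}+\gamma/k\le Cr_n$.

\emph{The cover penalty.}
Fix a column $c\ge4$. Apply Lemma~\ref{lem:swap}(b) to the pairs $(z_{ic},z_{i1})$ with $\tau=\eps=2^{-j}$. For $g=\ell_h$ and $g'=\ell_{\pi_jh}$, the second indicator vanishes by construction. Summing over $j$ with weights $2^{-j}$ shows that $\omega$, evaluated at the empirical distribution of column $c$, has expectation at most $6\gamma/k$. Convexity of $\omega$ gives the same bound for $P$ and $\bar P$.

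\emph{The variance penalty.}
Condition on column~1. The pairs $(Y_i,Y_i')$ are swappable, and all these vectors have seminorm at most $B=216$. Put $\cP_l=\cP_J$ for $l>J$. Fix a point of $T$ in each cell, and let $t_l$ be the one in the level-$l$ cell of $t$. Define
\[
 \chi_l^{t,t'}(u)=\ind\bigl\{|u(t_l)-u(t'_l)|>2B2^{-l}\bigr\}.
\]
For each $l$ there are at most $|\cP_l|^2$ such indicators.

Let $\|u\|\le B$ and $x=|u(t)-u(t')|$. On level-$l$ cells $u$ oscillates by at most $B2^{-l-1}$, so
\[
 \ind\{x>3B2^{-l}\}\le\chi_l^{t,t'}(u)\le\ind\{x>B2^{-l}\}.
\]
If $t\sim_{j-1}t'$, then $x\le B2^{-j}$, and
\[
 x^2\le36B^2\sum_{l\ge j}4^{-l}\chi_l^{t,t'}(u)\le48x^2 .
\]
The lower bound uses the least $l$ with $3B2^{-l}<x$, and the upper bound is a geometric series. For such $t,t'$ it follows that
\[
 (\pp-96\pp')(t,t')\le\frac{36B^2}k\sum_{l\ge j}4^{-l}\sum_i\bigl(\chi_l^{t,t'}(Y_i)-2\chi_l^{t,t'}(Y_i')\bigr).
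\]
By Lemma~\ref{lem:swap}(a) and $\log|\cP_l|\le\sum_{j\le\min(l,J)}\log N_j$,
\[
 \E\br{\pp-96\pp'}\le\frac Ck\sum_{j\ge1}2^j\sum_{l\ge j}4^{-l}\log|\cP_l|\le\frac Ck\sum_{l\ge1}2^{-l}\log|\cP_l|\le\frac{C\gamma}k .
\]
The bound for $\br{\pp'-96\pp}$ follows by symmetry. The variance under $P$ is at least the average variance within rows, so $\vv_P\ge\pp'/4$. Hence $\nu(P)\le\br{\pp-96\pp'}$.

\emph{The oracle penalty.}
For $x\in[0,1]$,
\[
 x\le5\cdot2^{-J}+10\sum_{j=1}^J2^{-j}\ind\{x>5\cdot2^{-j}\},\qquad \sum_{j=1}^J2^{-j}\ind\{x>2^{-j}\}\le2x .
\]
For $c\in\{5,6\}$, apply Lemma~\ref{lem:swap}(b) to the pairs $(z_{ic},z_{i4})$ with $\tau=\eps=2^{-j}$, $g=\ell_{\tilde h}$ and $g'=0$. The average loss of $\tilde h$ on column $c$ is then at most $x_0+5\cdot2^{-J}$ plus a nonnegative variable of mean at most $60\gamma/k$.
\end{proof}

\subsection{Proof of the validity lemma}

Fix the array, $Q$, and an integer $q\ge0$. Put $U=W_1+\dots+W_q$. We show that
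\begin{equation}\label{eq:level}
 \Lb_Q\le\E\min(Qf+U)+C(q+1)^2\bigl(\varphi_n(\Ls_Q)+r_n\bigr)+144\,\omega(Q)+\nu(Q).
\end{equation}
Averaging with the weights $2^{-q-1}$ then proves Lemma~\ref{lem:valid}.

Let $c_1=800\cdot384$ and $m=\lfloor k/(c_1(q+1))\rfloor$. Suppose first that $m=0$, so that $c_1(q+1)/k>1$. The coordinates of $U$ are at most $20q$ in absolute value. Hence
\[
 \Lb_Q-\E\min(Qf+U)\le20(q+1)\le20c_1(q+1)^2/k,
\]
which implies \eqref{eq:level}.

Now let $m\ge1$, so that $n/m\le C(q+1)$. Let $\widehat Q$ be the empirical distribution of $S\sim Q^m$. Apply Lemma~\ref{lem:swap}(b) to $S$ and an independent copy, with $\eps=2^{-j}$ and $\tau=5\eps$. Move the expectation over the copy inside the supremum. With \eqref{eq:clip}, this gives
\[
 \E\max_{t\in T}\widehat Q|\ell_t-f_t|\le72\bigl(2^{-J}+2\omega(Q)+6\gamma/m\bigr).
\]
Put $V=\widehat Qf-Qf$. Since $T\subseteq\cH$, Definition~\ref{def:phi} yields
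\[
 \Lb_Q=\E\Lh_S+\Delta_m(Q)\le\E\min(Qf+V)+72\bigl(2^{-J}+2\omega(Q)+6\gamma/m\bigr)+\frac nm\varphi_n(\Ls_Q).
\]
We have $\sd_U=400q\,\pp/k$ and $\sd_V=\vv_Q/m$. By the choice of $m$,
\[
 2\sd_U-\sd_V\le\frac{800(q+1)}k\,(\pp-384\,\vv_Q).
\]
By \eqref{eq:reg}, the summands of $U$ and of $V$ have seminorm at most $B=216/m$. Theorem~\ref{thm:comp} gives
\[
 \E\min(Qf+V)\le\E\min(Qf+U)+C\gamma/m+\nu(Q).
\]
Since $\gamma/m\le C(q+1)r_n$, inequality \eqref{eq:level} follows. \qed

\subsection{Proof of the PAC bound}

Put $x=\log(3/\delta)$, and fix $h\in\cH$ of risk at most $\Ls+1/n$. Throughout, $t$ ranges over $n/2<t\le n$. Let
\[
 a_t=R_t(Z_1,\dots,Z_{t-1}),\qquad X_t=\ell(a_t,Z_t),\qquad \mu_t=\LOO\bigl(R_t,(Z_1,\dots,Z_t)\bigr).
\]
The running average of the losses of $h$ is a reverse martingale. By Doob's inequality and the Chernoff bound, with probability at least $1-\delta/3$ it is at most $\Ls+C\sqrt{\Ls x/n}+Cx/n$ for all these $t$. Recall that $\varphi_t\le2\varphi_n$, that $r_t\le2r_n$, and that $\varphi_n$ is $1$-Lipschitz. On this event Theorem~\ref{thm:main} gives
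\[
 \mu_t\le M:=\Ls+C\bigl(\varphi_n(\Ls)+r_n+\sqrt{\Ls x/n}+x/n\bigr)\qquad\text{for all }t.
\]

Reveal the sample backwards: at time $t$ we know $Z_{t+1},\dots,Z_n$ and the multiset of the first $t$ examples. By symmetry of $R_t$, the conditional mean of $X_t$ is $\mu_t$, and $X_t$ is known at time $t-1$. In the forward order, the conditional mean of $X_t$ is $L_\cD(a_t)$.

A variable $X\in[0,1]$ of mean $\mu$ satisfies $\E e^{\pm\theta X}\le e^{(\pm\theta+\theta^2)\mu}$ for $0<\theta\le1$. Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2\delta/3$,
\[
 \sum_tX_t\le(1+\theta)\sum_t\mu_t+\frac x\theta,\qquad
 (1-\theta)\sum_tL_\cD(a_t)\le\sum_tX_t+\frac x\theta .
\]
Take $\theta=\min\{1/2,\sqrt{x/(nM)}\}$. Then $L_\cD(\bar a)\le M+C\sqrt{Mx/n}+Cx/n$. Finally, $\sqrt{Mx/n}\le\sqrt{\Ls x/n}+(M-\Ls)+x/n$. \qed

\section{Proofs for the two profiles}\label{app:ex}

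\begin{proof}[Proof of Proposition~\ref{prop:01}]
Fix $Q$ and $m\le n$. Put $b=\Lb_Q$ and $\lambda=5d\log(en)$. We show that $\Delta_m(Q)\le7\sqrt{b\lambda/m}$, which implies the claim because $b\le\Ls_Q$. If $bm\le4\lambda$, this follows from $\Delta_m(Q)\le b$. Otherwise put $u=\lceil\sqrt{m\lambda/b}\,\rceil$, so that $\lambda\le u\le2\sqrt{m\lambda/b}<m$. Let $\rho$ be the probability that some hypothesis fits a sample of size $u$ exactly.

\emph{An upper bound on $\rho$.}
Generate each label by drawing a pool of $M=n^2$ iid labels at its input and choosing one of them uniformly. Natarajan's lemma \cite[Lemma~29.4]{SB14} states that a class of dimension at most $d$, on $u$ points with $M$ labels, has at most $(uM^2)^d$ members. So, given the inputs and pools, at most $e^\lambda$ label vectors from the pools are fitted by $\cH$.

Each such vector is chosen with probability at most the product of the largest frequencies in the pools. The frequency vector of a pool has expected Euclidean distance at most $M^{-1/2}$ from the true label distribution. The largest frequency therefore has mean at most $1-b+1/n$. By independence, $\rho\le e^\lambda(1-b+1/n)^u$.

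\emph{A lower bound on $\rho$.}
Draw $S\sim Q^m$ and then a uniform subset of size $u$. The subset avoids the mistakes of a best hypothesis with probability at least $(1-m\Lh_S/(m-u))_+^u$. By Jensen's inequality,
\[
 1-\frac m{m-u}\E\Lh_S\le\rho^{1/u}\le e^{\lambda/u}(1-b+1/n)\le1-b+5\lambda/u .
\]
Rearranging gives $\Delta_m(Q)\le bu/m+5\lambda/u\le7\sqrt{b\lambda/m}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:abs}]
The loss is $1$-Lipschitz, so $\log N_n(\eps)\le A\eps^{-p}$ and $r_n\le C_{p,A}n^{-1/p}$.

\emph{The profile.}
Generate the $i$th example as follows. Draw $x_i$, and draw $\alpha_i$ uniformly from $(0,1/2)$. Let $y_i^-$ and $y_i^+$ be the conditional quantiles of the label at levels $\alpha_i$ and $1-\alpha_i$. Choose one of the two by a uniform sign $\sigma_i$. The interval $[y_i^-,y_i^+]$ contains the conditional quantile at level $1/2$, which is a Bayes prediction. So its length $w_i$ has mean $2\Lb_Q$.

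Let $h_i$ be the projection of $h(x_i)$ onto this interval, and let $c_i$ be the midpoint. The loss of $h$ on the example is at least $w_i/2-\sigma_i(h_i-c_i)$. Therefore
\[
 m\Delta_m(Q)\le\E\sup_{h\in\cH}\sum_{i=1}^m\sigma_ih_i .
\]
Condition on the inputs and intervals, and chain along nested partitions of $\cH$ of diameter $2^{-j}$. At level $j$ there are at most $\exp(C_{p,A}2^{jp})$ links, and their $i$th coordinates are at most $\min\{2^{1-j},w_i\}$ in absolute value. Moreover $\E\min\{2^{1-j},w_i\}^2\le4\cdot2^{-j}\min\{2^{-j},\Lb_Q\}$. The subgaussian maximal inequality and Jensen's inequality give
\[
 m\Delta_m(Q)\le C_{p,A}\sqrt m\sum_{j\ge1}2^{j(p-1)/2}\min\{2^{-j},\Lb_Q\}^{1/2}\le C_{p,A}\sqrt n\,(\Ls_Q)^{1-p/2}.
\]
The right side is concave and nondecreasing in $\Ls_Q$, which proves the bound on $\varphi_n$.

\emph{Tightness.}
The H\"older class satisfies the entropy hypothesis \cite{KT59}, so Corollary~\ref{cor:pac} gives the upper bound. On $d=\lfloor\eps^{-p}\rfloor$ points spaced $\eps^p$ apart, the class realizes every pattern in $\{0,\eps\}^d$. It thus contains binary classification on $d$ shattered points, with the loss scaled by $\eps$. We use the classical binary lower bounds \cite[Chapters~5 and~28]{SB14}.

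For $\eps=(2n)^{-1/p}$, the realizable bound gives excess risk $\Omega(n^{-1/p})$. This is the dominant term when $L\le n^{-1/p}$. For larger $L$ take $\eps=L$. Then $d\le n$, the oracle risk is at most $L$, and the agnostic bound gives $\Omega(L\sqrt{d/n})=\Omega(L^{1-p/2}n^{-1/2})$.
\end{proof}

\section{Proof of the separation from the realizable rate}\label{app:tag}

We use the following result of \cite{BCD22}. For every $D$ there are a finite $K$ and a nonempty $V\subseteq[K]^D$, of Natarajan dimension at most one, such that for each $v\in V$ and $j\in[D]$ some member of $V$ differs from $v$ exactly at $j$.

\emph{The problem.}
Take $D\ge32n\sqrt{n/d}$ and $\cX=[d]\times[D]$. A label is a pair consisting of a sign in $\{\pm1\}$ and a tag in $[K]$. A prediction names a sign, a tag, or both. Its loss is zero if everything it names is correct, and one otherwise. Let $\cA$ consist of all maps from $\cX$ to predictions, and let
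\[
 \cH=\bigl\{(i,j)\mapsto(\sigma_i,v_j):\ \sigma\in\{\pm1\}^d,\ v\in V\bigr\}.
\]

\emph{Claim (i).}
Compare with the multiclass problem of predicting only the tag, using the class $\{(i,j)\mapsto v_j\}$. This class has Natarajan dimension at most one. The Bayes risk of that problem is at least ours, and its best training error and oracle risk are at most ours. Its profile therefore dominates ours, and Proposition~\ref{prop:01} applies.

\emph{Claim (ii).}
At $(i,j)$, predict the sign of any other example with the same $i$. On a sequence with $\Lh_s=0$, this fails at most once for each $i\in[d]$.

\emph{Claim (iii).}
Put $\theta=\frac18\sqrt{d/n}$, and draw $\sigma$ and $v$ independently and uniformly. Let the input $(i,j)$ be uniform, let the tag be $v_j$, and let the sign equal $\sigma_i$ with probability $\frac12+\theta$. Then $\Ls=\frac12-\theta$.

Suppose $j$ does not occur in the sample. Given the sample and all other coordinates of $v$, the tag $v_j$ is uniform on at least two values. A prediction that names a tag at $(i,j)$ thus has average loss at least $1/2$, which is the loss of a uniformly random sign. The observed values of $j$ have total mass at most $n/D$. Replacing every prediction that names a tag by a random sign therefore raises the average risk by at most $n/D$.

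It remains to consider learners that predict only signs. Flipping $\sigma_i$ changes the law of the sample by Kullback--Leibler divergence at most $16\theta^2n/d=1/4$. By Pinsker's inequality, the total variation distance is less than $1/2$. So the predicted sign at $(i,j)$ differs from $\sigma_i$ with average probability at least $1/4$, and the average excess risk is at least $\theta/2$.

For the original learner, the average excess risk is therefore at least $\theta/2-n/D\ge\frac1{32}\sqrt{d/n}$. Some pair $(\sigma,v)$ attains this average. \qed

\end{document}
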